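# Exact Mining of Separated Top-k Tiles in Arbitrary Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tile is a closed itemset, and its area is its size times its frequency. Lam et al. mine the k largest tiles of a sliding window with an error probability that is small when the transactions are i.i.d. and a tile is well separated from the k-th largest one. We remove the assumption on the distribution and bring the probability of missing a separated tile down to zero. For every stream of transactions with at most s items, our deterministic algorithm reports, in every window of size w, each tile whose area is at least 1/(1−γ) times the k-th largest area. Its amortized update time is (s/γ)^{O(log(ks)/γ)} log w. Its memory is linear in w, which we show to be necessary. We also show that, for fixed γ and unrestricted k, quasi-polynomial time is necessary under the randomized Satisfiability Hypothesis.

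## 1 Introduction

Tiles of large area summarize a transaction database with few patterns [7]. Lam, Pei, Prado, Jeudy and Fromont [10] introduced the problem of maintaining the k largest tiles among the last w transactions of a stream. Their algorithm aTile prunes a candidate using an estimate of its future area, made from at least L transactions.

Their main result concerns a tile I whose area exceeds the k-th largest area by wΔ. If the transactions are i.i.d., then aTile misses I with probability less than

$$4w\exp\left(-\frac{L\Delta^2}{2|I|^2}\right). \tag{1}$$

For other streams, their guarantee requires the tile to have twice the k-th largest area in w consecutive windows. They prove no bound on the update time. With transactions of at most s items, one can avoid all errors by counting every subset of every transaction, but this takes about 2^s operations per update.

In Section 4 we present a deterministic algorithm, dTile, with a gap parameter γ. Section 5 shows that it never misses a tile with Δ ≥ γ|I|, whatever the stream. The choice γ = √(2 ln(4w)/L) therefore replaces (1) by zero for every tile for which (1) is below one. For fixed k and γ, the amortized update time is 2^{O(log² s)} log w. The entire answer is exact if the areas drop by a factor 1−γ between rank k and a chosen rank K, which then replaces k in the running time. Without such a drop we make no claim about false positives.

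Section 6 gives lower bounds. For fixed γ and n = ksw, dTile processes a window in time 2^{O((log n)^c)} with c = 2. Any c < 3/2 would refute the randomized Satisfiability Hypothesis. Any c < 2 would give a subexponential approximation scheme for the maximum edge biclique problem.

## 2 Related Works

Finding the largest tile is the maximum edge biclique problem, which is NP-hard [15, 7]. To our knowledge, the guarantees of [10] have not been improved. Das and Tirthapura [4] maintain all maximal bicliques of a changing graph, at a cost that depends on the number of bicliques that change. That number can be exponential. Uniform samples approximate all itemset frequencies [17, 11], but their additive error is proportional to w, and they do not determine which itemsets are closed.

Intersecting a few sampled rows to recover a cluster is an established idea. It appears in Procopiuc et al. [16], in the relaxed biclique algorithm of Mishra, Ron and Swaminathan [12], and in the Monte Carlo biclique algorithm of Shaham, Yu and Li [19]. Trabold and Horváth [22] use sampling to mine strongly closed itemsets from streams. Our candidates are also intersections of few transactions. However, the tiles we recover may be very rare, and may be closed only because of a single transaction. We maintain them exactly and deterministically while transactions expire.

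The analysis uses free itemsets [3], a union bound over a negative border as in Toivonen [21], and the expander walk estimates of Alon et al. [2]. The lower bounds use birthday repetition [1] and random weights in the spirit of the isolation lemma [14].

## 3 Problem Definition

A transaction is a set of at most s ≥ 2 items. The window consists of the last w ≥ 2 transactions, or of all of them if fewer have arrived. All notation refers to the current window.

The frequency f(X) of an itemset X is the number of transactions containing X, and its area is A(X) = |X|f(X). If f(X) > 0, the closure of X is the intersection of these transactions. A *tile* is a nonempty itemset of positive frequency that equals its closure. Equivalently, it is a nonempty intersection of one or more transactions. We write A_k for the k-th largest area of a tile, with A_k = 0 if there are fewer than k tiles.

**Definition 1 (Separated tiles and rivals).** Let 0 < γ < 1 and k ≥ 2. A tile I is *separated* if A_k ≤ (1−γ)A(I). A *rival* of I is a tile J with J ∩ I ≠ ∅ and A(J) > (1−γ)A(I).

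Every tile is its own rival. A separated tile has fewer than k rivals, because each has area greater than A_k.

*Example 1.* Take five copies of abcd and one each of abc, abe and cde. The four largest tiles are abcd, abc, ab and cd, with areas 20, 18, 14 and 12. For γ = 1/4 and k = 4, the tile abc is separated and has three rivals. It would cease to be closed if one transaction were removed.

Time and memory are measured on a RAM in which an item or a counter occupies O(1) words.

## 4 Algorithm

The algorithm has parameters γ and K ≥ 2. It maintains a *pool* of tiles ordered by area, and answers a top-k query with the k largest distinct tiles in the pool, or with all of them if there are fewer. Put

$$t=2\left\lceil \frac{2}{\gamma}\ln(2Ks)\right\rceil,\qquad \lambda=\frac{\gamma}{64s},\qquad M=2K(22s)^{t+1}.$$

### 4.1 Seeds and Candidates

A *seed* is a nonempty itemset X with |X| ≤ log₂ K and f(X) > 0. For each seed we keep the queue Q_X of transactions containing X and a list C_X of candidates. We also keep the length n_X of the queue when C_X was last rebuilt, and the number e_X of insertions and deletions since then. Both start at zero.

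Candidates come from walks on an expander. For every m, the Margulis–Gabber–Galil graph on m² vertices is 8-regular, and its nontrivial eigenvalues are at most 5√2 in absolute value [8, Section 8]. Take m = ⌈√n⌉ and a suitable power of this graph. For every n ≥ 1, this gives an explicit regular multigraph of degree λ^{−O(1)} on N vertices, where n ≤ N ≤ 4n. Its transition matrix is symmetric, with all nontrivial eigenvalues in [−λ, λ].

**Rebuild(X).** Take this graph for n = |Q_X|, and label n of its vertices with the entries of Q_X. For each walk of t steps that visits only labelled vertices, compute the intersection of its labels. Let C_X consist of the itemsets produced by at least a fraction 1/M of all walks of t steps. Thus |C_X| ≤ M, and every candidate contains X. Build the tables described below, and set n_X = n and e_X = 0.

### 4.2 From Candidates to Tiles

The *traces* of a candidate J ∈ C_X are the sets T ∩ J for T ∈ Q_X. The table of J stores its distinct traces with their multiplicities, ordered by size. It also stores f(J) and the nonzero counters f(J ∪ {x}) for x ∉ J, indexed by item and by value. The candidate is a tile exactly when f(J) is positive and exceeds all these counters.

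**Extract(X, J).** If J is not a tile, return nothing. Otherwise do the following for m = 1, …, |J|.

1. Start with the traces of size at least m. Repeatedly add pairwise intersections of size at least m.
2. Abandon this value of m as soon as K distinct sets have been seen.
3. If the process ends with fewer than K sets, return each set D with its area. Compute f(D) as the total multiplicity of the traces containing D.

*Example 2.* In Example 1, take X = {a}, J = abcd and K = 4. The traces are abcd, abc and ab, with multiplicities 5, 1 and 1. For m = 3, Extract returns abcd with area 20 and abc with area 18.

**Algorithm 1: dTile.** Run on each arrival and each expiry of a transaction T.

```
1: for each nonempty X ⊆ T with |X| ≤ log₂ K do
2:    withdraw from the pool the entries contributed by X
3:    insert T into Q_X or delete it; e_X ← e_X + 1
4:    if Q_X is empty then discard X and its data; continue
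5:    if e_X > γ·n_X/(4s) then Rebuild(X)
6:    else update the tables of the candidates in C_X
7:    for each J in C_X do add Extract(X, J) to the pool
```

All dictionaries are balanced search trees. The pool keeps a reference count for each entry.

**Theorem 1.** *Let 0 < γ < 1 and K ≥ 2, and consider any stream of transactions with at most s items. In every window, the pool of dTile consists of tiles with their exact areas, and it contains every tile with fewer than K rivals. The amortized update time is U log w and the memory is Uw words, where*

$$U=(s/\gamma)^{O(\log(Ks)/\gamma)}.$$

The theorem places no restriction on the rank or frequency of a tile. We prove it in the next section.

## 5 Theoretical Analysis

### 5.1 Contents of the Pool

Fix a window and a tile I with fewer than K rivals. We first find a seed in whose queue I has relative frequency at least 1/s.

**Lemma 1.** *There is a seed X ⊆ I with f(X) ≤ s f(I).*

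*Proof.* Let X be inclusion-minimal among the nonempty subsets of I with f(X) ≤ A(I). It exists because f(I) ≤ A(I). Since A(I) ≤ s f(I), it remains to bound |X|, and we may assume |X| ≥ 2.

Distinct subsets of X have distinct closures. Indeed, suppose Y, Y′ ⊆ X have the same closure and x ∈ Y ∖ Y′. Every transaction containing Y′ then contains x. Hence f(X ∖ {x}) = f(X), contrary to minimality.

Each nonempty proper subset of X has frequency greater than A(I). Its closure lies in I and has area greater than A(I), so it is a rival other than I. Counting I as well gives 2^{|X|} − 1 ≤ K − 1. ∎

The next estimate is from [2]. We include its short proof.

**Lemma 2.** *Let S be a set of σN vertices of the expander. A uniformly random walk of t steps stays in S with probability at most σ(σ+λ)^t. If σ ≥ λ, this probability is at least σ(σ−λ)^t.*

*Proof.* Assume S ≠ ∅. Let H be the principal submatrix of the transition matrix on S, and let u be the constant unit vector on S. The probability is σ uᵀHᵗu. The transition matrix is within λ, in operator norm, of the matrix with all entries 1/N. Thus ‖H‖ ≤ σ+λ and uᵀHu ≥ σ−λ. Since H is symmetric and t is even, Jensen's inequality gives uᵀHᵗu ≥ (uᵀHu)ᵗ. ∎

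The candidates were chosen for an earlier window. Nevertheless, one of them is close to I in the current window.

**Lemma 3.** *For the seed X of Lemma 1, the list C_X contains a tile J ⊇ I with f(J) > (1−γ)f(I).*

*Proof.* Write f = f(I). Line 5 ensures e_X ≤ γn_X/(4s) ≤ n_X/2, so n_X ≤ 2|Q_X| ≤ 2sf. It follows that e_X ≤ γf/2, and that the graph used in the last rebuild has N ≤ 8sf vertices. Put φ = f/N. Then φ ≥ 1/(8s) and λ ≤ γφ/8.

Let S be the set of vertices whose labels contain I and have not expired, and put σ = |S|/N. We have |S| ≥ f − e_X ≥ (1−γ/2)f. Therefore

$$\sigma-\lambda\ \ge\ (1-5\gamma/8)\varphi\ \ge\ \frac1{22s}. \tag{2}$$

Every walk inside S produces a tile of the current window that contains I. Let 𝒢 be the family of tiles B ⊇ I with f(B) > (1−γ)f. It contains I and consists of rivals of I, so |𝒢| < K. Call a walk inside S *bad* if the tile J that it produces is not in 𝒢.

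Given a bad walk, choose an inclusion-maximal B ∈ 𝒢 contained in J, and an item x ∈ J ∖ B. The closure of B ∪ {x} lies in J, so it is not in 𝒢. Thus

$$f(B\cup\{x\})\le(1-\gamma)f. \tag{3}$$

The walk stays in the set S_{B,x} of vertices of S whose labels contain B ∪ {x}. Put σ_{B,x} = |S_{B,x}|/N. For every pair satisfying (3), inequality (2) gives

$$\sigma_{B,x}+\lambda\le(1-7\gamma/8)\varphi\le(1-\gamma/4)(\sigma-\lambda).$$

For each B we also have Σ_x σ_{B,x} ≤ sσ, because a label has at most s items. By Lemma 2 and a union bound, bad walks make up at most a fraction

$$Ks\,\sigma(1-\gamma/4)^t(\sigma-\lambda)^t\le\tfrac12\,\sigma(\sigma-\lambda)^t$$

of all walks. At least a fraction σ(σ−λ)^t of all walks stay in S. Hence some J ∈ 𝒢 is produced by at least a fraction σ(σ−λ)^t/(2K) of all walks. By (2) this is at least 1/M, so J ∈ C_X. ∎

*Proof of Theorem 1.* We first check that the entries are correct. If J is a tile, then its traces and their intersections are intersections of current transactions. They contain X, so they are tiles. Let D be such a set with |D| ≥ m. Every transaction containing D belongs to Q_X and has a trace of size at least m. Thus Extract computes f(D) exactly from the fewer than K traces it has read. The frequency and closure of a superset of X depend only on Q_X, so the entries of a seed remain correct until its queue changes.

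Now let I have fewer than K rivals. Take X and J from Lemma 3, and let m = |I|. Every set generated for this m is a tile that contains X, and its area is at least

$$m f(J)>(1-\gamma)A(I).$$

All these sets are rivals of I, so m is not abandoned. Moreover, I is the intersection of the traces T ∩ J over the transactions T ⊇ I, and each partial intersection has size at least m. Therefore Extract returns I.

It remains to bound the costs. Below, the constant in the exponent of U may increase from one bound to the next. A transaction contains at most (s+1)^{log₂ K} seeds, each with at most M candidates. Updating a table and running Extract take a number of tree operations polynomial in K and s. Apart from rebuilding, an update therefore costs U log w, and the summary occupies Uw words.

A rebuild examines at most 4|Q_X|λ^{−O(t)} walks and builds at most M tables. It takes time |Q_X|U log w and space |Q_X|U. When it is triggered,

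$$|Q_X|\le n_X+e_X\le(1+4s/\gamma)e_X.$$

Charging its cost to the e_X changes since the previous rebuild completes the proof. ∎

### 5.2 False Negatives

**Theorem 2.** *For K ≥ k, dTile reports every separated tile in every window. In particular, it reports every tile I for which Δ = (A(I) − A_k)/w is at least γ|I|.*

*Proof.* A separated tile I has fewer than k rivals, so it is in the pool. Fewer than k tiles have area at least A(I), so it is reported. If Δ ≥ γ|I|, then A(I) − A_k ≥ γw|I| ≥ γA(I), and I is separated. ∎

The bound (1) is below one only if Δ/|I| > √(2 ln(4w)/L). Taking γ equal to this threshold gives the comparison made in the introduction. Taking γ = 1/2 strengthens the theorem on long lasting tiles in [10]: a tile with twice the k-th largest area is reported at once, even if it has this property in only one window.

### 5.3 False Positives

**Theorem 3.** *If K ≥ k and A_K ≤ (1−γ)A_k, then dTile returns the k largest tiles exactly, with ties broken arbitrarily.*

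*Proof.* Every rival of a tile of area at least A_k has area greater than A_K. Each such tile therefore has fewer than K rivals and is in the pool. ∎

Thus no gap is needed between ranks k and k+1. The price of looking for a gap further down is a term log K in the exponent.

## 6 Lower Bounds

### 6.1 Memory

**Proposition 1.** *Fix γ, let s = k = 3, and let the alphabet have at least 3w/2 items. An algorithm that, with probability at least 2/3, reports only tiles and reports all separated tiles needs Ω(w) bits.*

*Proof.* Put m = ⌊w/2⌋ and take disjoint triples {p_i, q_i, r_i} for i ≤ m. Encode m bits by sending {p_i, q_i} or {p_i, r_i} according to bit i. To read bit i, append m copies of its triple. The triple has area 3m, the encoded pair has area 2m+2, and all other tiles have area 2. For large w the encoded pair is separated, while the alternative pair is not a tile. The answer thus reveals bit i. A message from which any one of m bits can be read with probability 2/3 has Ω(m) bits [9]. ∎

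### 6.2 Time

Let Sep(γ) be the following static problem: given a window and k, output a list of itemsets that includes every separated tile. Put n = ksw. For fixed γ, feeding the window to dTile solves Sep(γ) in time 2^{O(log² n)}. We allow randomized algorithms with success probability 2/3.

**Theorem 4.** *Fix 0 < γ < 1 and c ≥ 1. Suppose that Sep(γ), with k part of the input, can be solved in time 2^{O((log n)^c)}.*

*(a) If c < 2, then for some δ > 0 the largest area in any N × N binary matrix can be approximated within a factor 1 − o(1) in randomized time 2^{O(N^{1−δ})}.*

*(b) If c < 3/2, then for some δ > 0, 3-SAT with m clauses can be solved in randomized time 2^{O(m^{1−δ})}.*

The randomized form of the Satisfiability Hypothesis [20, 13] states that the conclusion of (b) is false. Under it, no algorithm with the guarantee of Theorem 2 has update time polynomial in k, s and w. Feige's reduction from random 3-SAT to bicliques [6] is evidence against the conclusion of (a).

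We describe windows by *systems*. A system on a set Ω of N points consists of two lists ℛ and 𝒞 of subsets of Ω, with repetitions allowed. Its size is the length of the longer list. The value of P ⊆ Ω is

$$a(P)=\#\{R\in\mathcal R:R\subseteq P\}\cdot\#\{C\in\mathcal C:C\cap P=\emptyset\}.$$

The window of a system has one item for each entry of 𝒞, and a transaction {C : C ∩ R = ∅} for each entry R of ℛ. We use three facts.

- **Tiles.** For an itemset I, let P(I) be the union of the sets R whose transactions contain I. If I is a tile, then I = {C : C ∩ P(I) = ∅} and a(P(I)) = A(I). Distinct tiles thus give distinct sets. Conversely, if a(P) > 0, the closure of {C : C ∩ P = ∅} has area at least a(P). Hence A_1 = max a.
- **Products.** From two systems on Ω, form the list of all unions R ∪ R′ and the list of all unions C ∪ C′. The values multiply.
- **Restrictions.** A restriction prescribes P ∩ Z = Z₁ for some Z₁ ⊆ Z ⊆ Ω. Keep the sets R with R ∩ Z ⊆ Z₁ and the sets C disjoint from Z₁, and remove Z from them. The new system has value a(P ∪ Z₁) at each P ⊆ Ω ∖ Z.

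The following lemma creates separation in an arbitrary system.

**Lemma 4.** *Fix γ and 0 < ε < 1/20. Let N be large, and let G be an integer with N^{1/4} ≤ G ≤ N. Given a system of size W on N points with max a > 0, one can find, with probability at least 1/3, a set P with a(P) ≥ e^{−2G} max a. This takes 2^{O(N^{1−ε} log N)} calls to Sep(γ), each with polynomial overhead and with*

$$\log n=O\big(\log W+(G+N/G)N^{5\varepsilon}\big).$$

*Proof.* Put η = G/N, β = N^{2ε}/η, Λ = GN^{−3ε} and B = 9N^{1−ε}. Then βΛ = N^{1−ε}, and Λ tends to infinity. We consider only sets P with a(P) > 0.

*Step 1: random weights leave few nearly optimal sets.* Draw independent weights h_u uniformly from [0, η] for u ∈ Ω. Let h(P) = Σ_{u∈P} h_u and F(P) = ln a(P) + h(P). Consider the distribution μ(P) = e^{βF(P)}/Ξ, where Ξ is the normalizing constant, and let p_u = μ(u ∈ P).

As is standard for random external fields, we integrate the identity ∂p_u/∂h_u = βp_u(1−p_u) over h_u. This gives E[p_u(1−p_u)] ≤ 1/(βη) = N^{−2ε}. A bit with mean p has entropy at most 2√(p(1−p)). By subadditivity and Jensen's inequality, the entropy H(μ), in nats, has expectation at most 2N^{1−ε}. So H(μ) ≤ 4N^{1−ε} with probability at least 1/2. Assume this event.

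Let 𝒮 = {P : F(P) ≥ max F − 2Λ}. Then

$$H(\mu)\ \ge\ \ln\Xi-\beta\max F\ \ge\ \ln|\mathcal S|-2\beta\Lambda.$$

Hence ln |𝒮| ≤ 6N^{1−ε}, and so |𝒮| ≤ 2^B.

*Step 2: a system realizes the weights.* Let q = ⌈GN^{4ε}⌉ and b_u = ⌊Nh_u⌋. Only these integers need to be sampled. Form a system whose first list has qN copies of ∅ and b_u copies of each {u}, and whose second list is (∅). Multiply the given system by the q-th power of this one. The result has size at most W(2qN)^q. Call its value a′, and put

$$F'(P)=\ln a'(P)-q\ln(qN)=\ln a(P)+q\ln(1+y/q),\qquad y=\frac1N\sum_{u\in P}b_u.$$

We have h(P) − 1 ≤ y ≤ h(P) ≤ G, and y − y²/(2q) ≤ q ln(1+y/q) ≤ y. Thus, for large N,

$$F-\Lambda\le F'\le F\qquad\text{and}\qquad \ln a\le F'\le\ln a+G. \tag{4}$$

In particular, 𝒮′ = {P : F′(P) ≥ max F′ − Λ} is contained in 𝒮.

*Step 3: a small restriction creates separation.* Put D = −ln(1−γ), j₀ = ⌊Λ/D⌋ and v = ⌊B/j₀⌋ + 1. Then v = O(N^{1+2ε}/G).

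Start from the empty restriction. Let 𝒩 consist of the sets consistent with the current restriction whose value F′ is within D of the best consistent value. Suppose that 𝒩 shatters a set Y of v points, meaning that every subset of Y equals P ∩ Y for some P ∈ 𝒩. Extend the restriction by the pattern on Y shared by the fewest consistent members of 𝒮′, and repeat.

Each round lowers the best consistent value by at most D, because 𝒩 contains a set with the chosen pattern. It also divides the number of consistent members of 𝒮′ by at least 2^v. After j ≤ j₀ rounds, the best consistent set is still in 𝒮′, so 1 ≤ 2^{B−jv}. Since j₀v > B, the process stops after fewer than j₀ rounds, with at most B points fixed.

At that moment 𝒩 shatters no set of v points. By the Sauer–Shelah lemma [18],

$$|\mathcal N|\le\sum_{i<v}\binom Ni<(N+1)^v.$$

Take k = (N+1)^v. The window of the restricted system has fewer than k tiles of area at least (1−γ)A_1, so its largest tile is separated.

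*Step 4: the search.* Call Sep(γ) with this k on each of the at most (2N+1)^B restrictions that fix at most B points. The bounds on v and on the size of the system give the stated bound on log n. For each returned itemset I, evaluate a(P(I) ∪ Z₁), and keep the best set. With probability at least 2/3, the call for the restriction of Step 3 yields a member P of 𝒮′. By (4),

$$\ln a(P)\ge\max F'-\Lambda-G\ge\ln\max a-2G.\qquad∎$$

*Proof of Theorem 4.* In both parts, a constant number of repetitions raises the success probability to 2/3.

(a) We may assume that the matrix is nonzero. Let Ω be the set of items, ℛ the list of complements of transactions, and 𝒞 the list of singletons. Then a(P) = A(Ω ∖ P). Apply Lemma 4 to the ℓ-th power of this system, with ℓ = ⌈√N ln N⌉ and G = ⌈√N⌉. The approximation factor is e^{−2G/ℓ} = 1 − o(1), and log n = O(N^{1/2+5ε}). Choosing ε with c(1/2+5ε) < 1 gives the stated time.

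(b) Dinur's theorem [5] gives a polynomial-time map from a 3-SAT formula with m clauses to one with m′ ≤ m(log m)^{O(1)} clauses of three literals. It preserves satisfiability. If the input is unsatisfiable, at most (1−κ)m′ clauses of the output can be satisfied, for an absolute constant κ > 0.

Create a vertex for each occurrence of a literal. Join occurrences in the same clause, and join complementary literals. Add m′ isolated vertices, so that there are N = 4m′ vertices, and put α = κ/12. The largest independent set has size N/2 in the satisfiable case, and at most (1/2−3α)N otherwise.

Let ℓ = 2⌈N^{2/3}⌉. Let 𝒞 list the underlying sets of all ℓ-tuples of vertices, and let ℛ list those of the ℓ-tuples that span no edge. Then

$$a(P)=\pi(P)\big(|P|(N-|P|)\big)^{\ell},$$

where π(P) is the probability that ℓ independent uniform draws from P span no edge. In the satisfiable case, max a = (N/2)^{2ℓ}.

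Consider the unsatisfiable case. If |P| ≤ (1/2−α)N, then a(P) ≤ (1−4α²)^ℓ (N/2)^{2ℓ}. Otherwise a maximal matching in P has at least αN edges, since the unmatched vertices are independent. For large N, each of the first ℓ/2 draws touches a new matching edge with conditional probability at least α. By the Chernoff bound, at least αℓ/4 edges are touched, except with probability at most e^{−αℓ/16}. Each later draw then completes one of these edges with probability at least αℓ/(4N). Hence

$$\pi(P)\le e^{-\alpha\ell/16}+e^{-\alpha\ell^2/(8N)}.$$

Altogether, max a ≤ e^{−Ω(N^{1/3})}(N/2)^{2ℓ} in the unsatisfiable case.

Lemma 4 with G = ⌊N^{1/3}/ln N⌋ therefore distinguishes the two cases, with log n = O(N^{2/3+6ε}). Choose ε with c(2/3+6ε) < 1. Since N ≤ m(log m)^{O(1)}, the total time is 2^{O(m^{1−δ})} for some δ > 0. ∎

## 7 Conclusions and Future Works

Separated tiles can be maintained without error on every stream. For a fixed gap, the amortized update time is logarithmic in the window size and quasi-polynomial in k and the transaction length. Linear memory is necessary, and so is quasi-polynomial time under the randomized Satisfiability Hypothesis.

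Two theoretical questions remain. Our time lower bounds let k grow, so polynomial update time for constant k and γ is not excluded. We also do not know whether the Satisfiability Hypothesis alone rules out every exponent c < 2. On the practical side, the constants in dTile are large and we have not tested it experimentally.
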